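\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf 1}

\title{\textbf{Interpolated Quantile Regression with Many Regressors: Critical Strength and Efficiency}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interpolated quantile regression adds a multiple $h$ of a quadratic or Huber loss to the check loss. With a fixed number of regressors and Laplace errors this brings no first-order gain, since ordinary quantile regression attains the Cram\'er--Rao bound. We show that with many regressors a vanishing amount of interpolation restores the classical limit law, and we determine that amount up to one logarithm.
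Let $\kappa$ be the largest leverage of an arbitrary deterministic $n\times p$ design. If $h\gg\sqrt\kappa\log n$, then at the median, with symmetric errors, every contrast of the Huber-interpolated estimator has the classical normal limit. The score remains discontinuous, and $p$ may be as large as $o(n/\log^2n)$. The same holds at every quantile level after a deterministic correction, and for quadratic interpolation under a tail condition.
Conversely, if $p\ge\sqrt n$ and $h=O(\sqrt{p/n})$, there are balanced designs on which the limit is an explicit non-normal law with larger variance. The critical interpolation strength is therefore $\sqrt{p/n}$, up to a factor $\log n$.
\end{abstract}
\noindent\textbf{MSC2020 subject classifications:} 62J05, 62F35, 62E20, 62F12.

\section{Introduction}

Quantile regression is a basic tool of robust inference, and it is often fitted with many regressors, such as series terms, interactions or fixed effects. Its usual standard errors come from a normal limit derived for a fixed number of regressors \citep{KB}. Under asymmetric Laplace errors, the variance of that limit is the Cram\'er--Rao bound.

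\citet{MDEO} add to the check loss a multiple $h$ of a quadratic, Huber or bisquare loss; see \citet{DJ} for earlier combinations of this kind. They show that $h$ moves the effective quantile level toward the center of the distribution, and they ask whether the resulting estimators improve on quantile regression in the Laplace model. With two coefficients, their simulations find a gain of about one percent, near the median only. In fixed dimension no first-order gain is possible.

A separate literature asks how fast the dimension $p$ may grow. For least squares, all contrasts are asymptotically normal as soon as the largest leverage $\kappa$ tends to zero \citep{Huber}. For M-estimators with smooth scores, \citet{Portnoy} and \citet{Mammen} reach dimensions of order $n^{2/3}$, up to logarithms. For scores with jumps, \citet{Welsh} and \citet{HS} require $p^3/n\to0$, again up to logarithms, and convolution smoothing allows $p^{8/3}/n\to0$ for random designs \citep{HPTZ}. More is known for the common slope of a panel model \citep{GGV,CW}. When $p$ is proportional to $n$, \citet{EK} treat random designs, and \citet{LBE} treat smooth strongly convex losses under further conditions on a fixed design.

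The present paper connects these two lines of work. The check score takes only two values, so sums of such scores can be confined to a lattice. With many regressors this lattice survives in the limit law. Interpolation does not remove the kink of the loss, but it adds continuous noise to the score, and enough noise erases the lattice.

There are three contributions. First, we prove the classical linear expansion of every contrast, on every design, when $h\gg\sqrt\kappa\log n$. Away from the symmetric case, a deterministic correction is included. The difficulty is that the score is discontinuous and that the curvature $h$ of the criterion may vanish polynomially fast. The main tool is a dimension-free smoothing inequality for sums of random signs. Second, we compute the limit law on a balanced design when $h$ is of order $\sqrt\kappa$ or smaller, and find that it is not normal. Third, we deduce the exact range of powers $h=n^{-b}$ for which the estimator is efficient in the Laplace model on all balanced designs. This range excludes ordinary quantile regression.

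Section~\ref{sec:model} defines the estimators. Sections~\ref{sec:above} and~\ref{sec:below} treat the two sides of the threshold, and Section~\ref{sec:eff} compares efficiencies. The linear expansion is proved in the appendix.

\section{Interpolated regression quantiles}\label{sec:model}

\subsection{Model and estimator}

Consider the model $Y_i=X_i^\top\beta+\varepsilon_i$, $i=1,\dots,n$. The design matrix $X$ is deterministic, has rank $p$, and may change with $n$. Put
\[
x_i=(X^\top X)^{-1/2}X_i,\qquad \ell_i=|x_i|^2,\qquad \kappa=\max_i\ell_i .
\]
Thus $\sum_ix_ix_i^\top=I$, the $\ell_i$ are the leverages, and $\kappa\ge p/n$. We call a sequence of designs \emph{balanced} if $\kappa=O(p/n)$.

Fix $\tau\in(0,1)$ and $k\in(0,\infty]$. Let $\psi_\tau(u)=\tau-\one_{\{u<0\}}$ and $\rho_\tau(u)=u\psi_\tau(u)$. Let $\rho_H$ be the Huber loss, with derivative $\psi_H(u)=\max(-k,\min(u,k))$. The choice $k=\infty$ gives the quadratic interpolation. For $h=h_n\in[0,1]$, the interpolated estimator is
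\begin{equation}\label{eq:est}
\hat\beta\in\arg\min_{b\in\R^p}\sum_{i=1}^n\bigl\{\rho_\tau(Y_i-X_i^\top b)+h\rho_H(Y_i-X_i^\top b)\bigr\},
\end{equation}
and its score is $\psi=\psi_\tau+h\psi_H$. In first-order conditions, a monotone function takes at a jump all values between its one-sided limits.

\subsection{Interpolation equation and assumptions}

As in \citet{MDEO}, the interpolated quantile $q_h$ of the errors solves $\E\psi(\varepsilon-q_h)=0$. It lies between the $\tau$-quantile and the root of $\E\psi_H(\varepsilon-q)=0$, so it is bounded in $h$. We assume the following.
\begin{itemize}
\item[(A1)] The errors are i.i.d., with a fixed positive Lipschitz density $f$ on $\R$. If $k=\infty$, then $\E\varepsilon^2<\infty$.
\item[(A2)] Either $q_h=0$, or the model has an intercept: $X_i^\top\iota=1$ for some $\iota$ and all $i$.
\end{itemize}
The target of \eqref{eq:est} is $\beta_h=\beta+q_h\iota$, which differs from $\beta$ only in the intercept. Write
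\[
e_i=\varepsilon_i-q_h,\quad \hat\theta=(X^\top X)^{1/2}(\hat\beta-\beta_h),\quad
A=f(q_h)+h\,\Pp(|e_1|<k),\quad B=\E\psi(e_1)^2 .
\]
Both $A$ and $B$ are bounded away from $0$ and $\infty$, uniformly in $h$. The variables $c^\top\hat\theta$ with $|c|=1$ are the standardized contrasts.

Finally, let $K=1$ if $k<\infty$. If $k=\infty$, let $K=K_n\ge1$ be any sequence with $n\Pp(|\varepsilon|>K)\to0$. For exponential tails one may take $K$ of order $\log n$.

\section{Interpolation above the critical strength}\label{sec:above}

\subsection{Smoothing of the score}

The total score $\sum_ix_i\psi(e_i)$ is a discrete sum plus a continuous part of size $h$. The next result shows that a continuous part slightly larger than one summand makes the law smooth at the scale of the whole sum. The phenomenon is related to the smoothing parameter of a lattice \citep{MR}, but here the vectors are arbitrary.

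\begin{proposition}\label{prop:smooth}
Let $v_1,\dots,v_m\in\R^p$ satisfy $|v_j|^2\le\kappa$ and $\sum_jv_jv_j^\top\succeq d^2I$, with $d>0$. Let $D=\sum_js_jv_j+\Xi$, where the $s_j$ are independent symmetric signs and $\Xi$ is an independent centered Gaussian vector with covariance at least $\sigma^2I$, $\sigma^2\ge\kappa$. If $L\ge1$ and $|v|\le d/L$, then for every bounded Borel function $\phi$,
\[
|\E\phi(D+v)-\E\phi(D)|\le\frac{2L|v|}{d}\,\E|\phi(D)|+C\bigl(\sqrt m\,e^{-\sigma^2/(2\kappa)}+e^{-L^2/C}\bigr)\|\phi\|_\infty ,
\]
where $C$ is an absolute constant.
\end{proposition}

\begin{proof}
By approximation, and by separating positive and negative parts, we may take $\phi$ smooth and compactly supported, with $0\le\phi\le1$. By conditioning on an independent Gaussian summand, we may take $\Xi\sim\mathcal N(0,\sigma^2I)$.

We begin in dimension one. Let $Y\sim\mathcal N(0,r^2)$, $r\ge1$, have density $\varphi$, and set
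\[
Q_-(y)=\varphi'(y)+2\sum_{l\ge1}\varphi'(y-2l),\qquad Q_+(y)=-\varphi'(y)-2\sum_{l\ge1}\varphi'(y+2l).
\]
Both functions solve
\begin{equation}\label{eq:diff}
Q(z+1)-Q(z-1)=\varphi'(z+1)+\varphi'(z-1).
\end{equation}
By Poisson summation, $Q_-(y)-Q_+(y)=2\sum_{l\in\mathbb Z}\varphi'(y+2l)=O(e^{-\pi^2r^2/2})$. Let $Q=Q_-$ on $(-\infty,0]$ and $Q=Q_+$ on $(0,\infty)$. Then \eqref{eq:diff} holds exactly for $|z|>1$, and with this error for $|z|\le1$. Moreover,
\[
0\le\frac{Q(y)}{\varphi(y)}=\frac{|y|}{r^2}+2\sum_{l\ge1}\frac{|y|+2l}{r^2}\,e^{-(2l|y|+2l^2)/r^2}\le\frac{|y|}{r^2}+C .
\]
Hence $M(y)=\one_{\{|y|\le r^2\}}Q(y)/\varphi(y)$ is bounded by an absolute constant, and $\int|Q-M\varphi|\le Ce^{-r^2/2}$. Let $s$ be an independent sign and $\phi_1$ a smooth function with $0\le\phi_1\le1$ and bounded derivative. Integrating \eqref{eq:diff} against $-\phi_1/2$ gives
\begin{equation}\label{eq:ibp}
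\E\phi_1'(s+Y)=\E[\,sM(Y)\phi_1(s+Y)\,]+O(e^{-r^2/2}).
\end{equation}

Now discard any zero vectors and write $v=\sum_jb_jv_j$ with $|b|\le|v|/d$. For each $j$, decompose $\Xi=Y_jv_j+\Xi_j$ with $\Xi_j\perp v_j$. The variable $Y_j$ is independent of $\Xi_j$ and has variance at least $\sigma^2/\kappa$. Apply \eqref{eq:ibp} conditionally on $\Xi_j$ and the other signs, multiply by $b_j$, and sum over $j$. For $u(t)=\E\phi(D+tv)$ this gives
\[
u'(t)=\E[R\,\phi(D+tv)]+O\bigl(\sqrt m\,e^{-\sigma^2/(2\kappa)}\bigr),\qquad R=\sum_jb_js_jM_j(Y_j).
\]
Given $\Xi$, the variable $R$ is a sum of independent signs whose coefficient vector has norm at most $C|b|$. Hoeffding's inequality gives $\E|R|\one_{\{|R|>L|b|\}}\le Ce^{-L^2/C}$. Therefore
\[
|u'(t)|\le L|b|\,u(t)+C\bigl(\sqrt m\,e^{-\sigma^2/(2\kappa)}+e^{-L^2/C}\bigr).
\]
Since $L|b|\le1$, Gronwall's inequality completes the proof.
\end{proof}

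\subsection{Asymptotic normality}

We say that the \emph{classical expansion} holds with deterministic centering $b_n\in\R^p$ if the minimizer is unique with probability tending to one and, for every deterministic sequence of unit vectors $c$,
\begin{equation}\label{eq:exp}
c^\top(\hat\theta-b_n)=\frac1A\sum_{i=1}^nc^\top x_i\,\psi(e_i)+o_p(1).
\end{equation}

\begin{theorem}\label{thm:main}
Assume (A1), (A2), $0<h\le1$, and
\begin{equation}\label{eq:cond}
(h^{-1}+K)\sqrt\kappa\,\log n\longrightarrow0 .
\end{equation}
\begin{enumerate}
\item[(i)] If $\tau=1/2$ and $f$ is even, the classical expansion holds with $b_n=0$.
\item[(ii)] For any $\tau$ and $f$, if also $\kappa\sqrt p/h\to0$, it holds with $|b_n|\le C\sqrt{\kappa p}+o(1)$.
\item[(iii)] For any $\tau$ and $f$, and with no further condition, there are deterministic numbers $t_i$, not depending on $\beta$, with $|t_i|\le C\ell_i+o(n^{-1/2})$ uniformly in $i$, and with the following property. If the $i$th term of \eqref{eq:est} uses the level $\tau+t_i$, the classical expansion holds with $b_n=0$.
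\end{enumerate}
In each case,
\[
\frac{A}{\sqrt B}\;c^\top(\hat\theta-b_n)\xrightarrow{d}\mathcal N(0,1).
\]
\end{theorem}

\begin{proof}
The expansion \eqref{eq:exp} is established in Appendix~\ref{app}. The variables $\psi(e_i)$ are i.i.d.\ and centered, and they are dominated by the square integrable variables $C+|\psi_H(\varepsilon_i)|$. Since $\sum_i(c^\top x_i)^2=1$ and $\max_i|c^\top x_i|\le\sqrt\kappa\to0$, Lindeberg's theorem gives the limit.
\end{proof}

\begin{remark}
For the Huber interpolation, \eqref{eq:cond} reads $h\gg\sqrt\kappa\log n$, and no moment of the errors is needed. On balanced designs it can be met, with $h\to0$, whenever $p=o(n/\log^2n)$. As $h\to0$, the variance $B/A^2$ tends to $\tau(1-\tau)/f(q_0)^2$, the fixed-dimension variance of ordinary quantile regression.
\end{remark}

\subsection{Probability-space interpretation}

The effective quantile level is $\Pp(\varepsilon\le q_h)=\tau+h\,\E\psi_H(e_1)=\tau+O(h)$. The standard error of the $i$th fitted value is of order $\sqrt{\ell_i}$. Up to a logarithm, the deformation required by \eqref{eq:cond} is therefore no larger than the largest of these standard errors. The further adjustments $t_i$ in part (iii) are of smaller order.

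\section{Interpolation at and below the critical strength}\label{sec:below}

\subsection{Design and first-order condition}

Let $\tau=1/2$ and $f(x)=e^{-|x|}/2$. Take $p+1$ cells, numbered $0,\dots,p$, with $m$ observations each, where $m$ is even, $m\to\infty$ and $p\ge m$. Cell $j\ge1$ has mean $\beta_j$, and cell $0$ has mean
\[
\mu=m^{-1/2}(\beta_1+\dots+\beta_m).
\]
This is a submodel of the one-way layout, so $\kappa\le1/m=(p+1)/n$ and the design is balanced. The condition $p\ge m$ holds when $p\ge\sqrt n$. The Cram\'er--Rao bound for $\sqrt m\,\mu$ is $1/2$.

By equivariance we take $\beta=0$. Let $S_j(u)=\sum_{l=1}^m\psi(\varepsilon_{jl}-u)$ be the score of cell $j$. For any minimizer of \eqref{eq:est} there is a number $\hat t$ with
\begin{equation}\label{eq:focex}
\hat t\in m^{-1/2}S_0(\hat\mu),\qquad -\hat t\in S_j(\hat\beta_j)\quad(1\le j\le m).
\end{equation}

\subsection{Limit distribution}

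\begin{theorem}\label{thm:below}
In this model, suppose that $h\ge0$ and $h\sqrt m\to\alpha\in[0,\infty)$. Put $v^2=\Var\min(|\varepsilon|,k)$ and
\[
\Gamma(t)=t+\sum_{r\ge1}e^{-2\pi^2r^2\alpha^2v^2}\,\frac{\sin2\pi rt}{\pi r}.
\]
Let $w(x)$ be the point at which $t\mapsto t+\Gamma(t)-x$ changes sign. Then, for any choice of minimizer,
\[
\sqrt m\,(\hat\mu-\mu)\xrightarrow{d}Z+\{Z'-2w(Z')\},
\]
where $Z$ and $Z'$ are independent $\mathcal N(0,1/2)$ variables. The limit is not normal, and its variance exceeds $1/2$.
\end{theorem}

\begin{proof}
Let $U_j(t)$ be the midpoint of the set of solutions $u$ of $-t\in S_j(u)$. Every solution lies between a central order statistic of the cell and a root of $\sum_l\psi_H(\varepsilon_{jl}-u)=0$. For Laplace errors these have fourth moments $O(m^{-2})$, so $\E U_j(t)^4=O(m^{-2})$ for fixed $t$. Since $h\to0$, computing a mean and a variance gives, for fixed $y$,
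\begin{equation}\label{eq:cell}
m^{-1/2}S_j(y/\sqrt m)=\tfrac12(W_j-y)+o_p(1),\qquad W_j=m^{-1/2}\sum_l\operatorname{sign}(\varepsilon_{jl}).
\end{equation}
By monotonicity and the moment bound, $\sqrt m\,U_j(t)-W_j\to0$ in $L^2$. The cells are independent, so
\begin{equation}\label{eq:sumU}
\sum_{j=1}^mU_j(t)=\bar W+m\,\E U_1(t)+o_p(1),\qquad \bar W=m^{-1/2}\sum_{j=1}^mW_j .
\end{equation}

We claim that $m\,\E U_1(t)\to2\Gamma(t)$ for non-integer $t$. Both sides are odd, so let $t>0$. Then $m\,\E U_1(t)=\frac m2\E[U_1(t)-U_1(-t)]$ lies between
\begin{equation}\label{eq:int}
\frac12\int\sqrt m\;\Pp\bigl(|S_1(y/\sqrt m)|<t\bigr)\,dy
\end{equation}
and the same integral with $\le$ in place of $<$. The argument below applies to both.

Write $S_1(y/\sqrt m)=L+hR$, where $L$ is the sum of the check scores and is an integer. Uniformly for $|y|\le y_0$, the de Moivre--Laplace theorem gives $\sqrt m\,\Pp(L=l)\to2(2\pi)^{-1/2}e^{-y^2/2}$ for each $l$, with a bound uniform in $l$. Given $L=l$, the variable $R$ is distributed as a sum of independent terms, drawn above and below $u=y/\sqrt m$. The conditional means of $\psi_H(\varepsilon-u)$ on the two sides are continuously differentiable in $u$. They are opposite at $u=0$, and they have zero derivative there because the exponential law is memoryless. So $R$ has conditional mean $O(|l|)+o(\sqrt m)$ and conditional variance $(v^2+o(1))m$. For fixed $l$, the conditional law of $hR$ tends to $\mathcal N(0,\alpha^2v^2)$. Chebyshev's inequality gives $\Pp(|l+hR|\le t\mid L=l)\le C/(1+l^2)$, so dominated convergence applies on $|y|\le y_0$.

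For $y>y_0$, split the cell into two halves. If $|S_1(u)|\le t$, the score of one half exceeds $-t$. By the fourth moment bound for a half cell, this has probability at most $Cy^{-4}$. If $u\le1$, the Berry--Esseen theorem shows that the score of the other half falls in a given interval of length $2t$ with probability $O(m^{-1/2})$. Hence $y_0<y\le\sqrt m$ contributes $O(y_0^{-3})$ to \eqref{eq:int}, and $y>\sqrt m$ contributes $O(1/m)$. Negative $y$ are symmetric. We conclude that
\[
m\,\E U_1(t)\to\sum_{l\in\mathbb Z}\Pp\bigl(|l+\mathcal N(0,\alpha^2v^2)|<t\bigr)=2\Gamma(t),
\]
by Poisson summation, or by the Fourier series of the sawtooth when $\alpha=0$. In particular $\Gamma$ is nondecreasing, so $w$ is well defined and continuous.

The pair $(W_0,\bar W)$ converges in law to independent standard normals $(Z_0,Z_1)$. By \eqref{eq:focex}--\eqref{eq:sumU}, the point $(\hat t,\sqrt m\hat\mu)$ lies on two monotone curves in the $(t,y)$ plane. On dense sets of arguments, they converge jointly to $t=(Z_0-y)/2$ and to $y=Z_1+2\Gamma(t)$. The limit curves, with jumps filled in, cross exactly once, at $t=w((Z_0-Z_1)/2)$ and $y=Z_0-2t$. By monotonicity the point converges in law to this crossing. Putting $Z=(Z_0+Z_1)/2$ and $Z'=(Z_0-Z_1)/2$ gives the stated limit.

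The function $x-2w(x)$ is continuous and periodic. It is not constant, because it equals $\Gamma(t)-t$ at $x=t+\Gamma(t)$. So the variance exceeds $1/2$. By Cram\'er's decomposition theorem, a normal variable plus an independent, bounded, non-constant one is not normal.
\end{proof}

\section{Efficiency comparisons}\label{sec:eff}

\subsection{Cram\'er--Rao lower bound}

For asymmetric Laplace errors at level $\tau$, the Cram\'er--Rao bound for a standardized contrast is $\tau(1-\tau)/f(0)^2$. If $h\to0$ subject to \eqref{eq:cond}, the estimator of Theorem~\ref{thm:main}(iii), with $q_h$ subtracted from its intercept, attains this bound on every design. At the median no correction is needed, and the two theorems give an exact answer on the scale of powers.

\begin{corollary}
Let $\tau=1/2$ and $f(x)=e^{-|x|}/2$. Let $1/2<a<1$ and $h=n^{-b}$ with $0\le b\le\infty$, where $b=\infty$ means ordinary quantile regression. For either interpolation, the following are equivalent.
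\begin{enumerate}
\item[(a)] For all balanced designs with $p\asymp n^a$ and all unit vectors $c$, $\;c^\top\hat\theta\xrightarrow{d}\mathcal N(0,1)$.
\item[(b)] $0<b<(1-a)/2$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $0\le b<(1-a)/2$, Theorem~\ref{thm:main}(i) applies, with $K=2\log n$ in the quadratic case. For $b>0$ we have $B/A^2\to1$. For $b=0$ we have $A=\E[\psi(\varepsilon)\operatorname{sign}(\varepsilon)]$, so $B/A^2>1$ by the strict Cauchy--Schwarz inequality. If $b\ge(1-a)/2$, then $h\sqrt m$ is bounded on the designs of Section~\ref{sec:below}, and Theorem~\ref{thm:below} applies along a subsequence.
\end{proof}

\begin{remark}
The gain over $h=0$ can be unbounded. Take $p\asymp n^a$ cells of even size $m$, and one more observation whose mean is $\bar\beta=p^{-1}\sum_j\beta_j$. This observation adds at most $1/(2p)$ to the score of each cell. For $h=0$, each $\hat\beta_j$ therefore lies between the two central order statistics of its cell. The extra residual is nonzero with probability tending to one, and its sign sends all the $\hat\beta_j$ to the upper end or all to the lower end. The error in $\bar\beta$ is then $\pm(1+o(1))/m+O_p(n^{-1/2})$. Its square is about $p^2/n$ times the Cram\'er--Rao bound, which the interpolated estimator attains.
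\end{remark}

\subsection{Discussion and interpretation}

With few regressors and Laplace errors, interpolation can only trade a little variance against a shift of the target. With more than $\sqrt n$ regressors it can change the limit law, because it removes the periodic term of $\Gamma$. The strength needed for this is determined by the leverages, which are known before any response is observed.

Some questions remain open. There is a factor $\log n$ between the two theorems, and necessity is proved only for Laplace errors at the median. The levels $\tau+t_i$ depend on $f$, so estimating them is a separate problem when $f$ is unknown. The proof uses convexity and does not cover the bisquare interpolation.

\begin{thebibliography}{99}\small
\bibitem[Boucheron et~al.(2013)]{BLM} Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
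\bibitem[Chiang and Wu(2026)]{CW} Chiang, H.~D. and Wu, W.~B. (2026). Bias correction and inference for panel quantile regression. arXiv:2610.36443.
\bibitem[Dodge and Jure\v{c}kov\'a(2000)]{DJ} Dodge, Y. and Jure\v{c}kov\'a, J. (2000). \emph{Adaptive Regression}. Springer.
\bibitem[El~Karoui et~al.(2013)]{EK} El~Karoui, N., Bean, D., Bickel, P.~J., Lim, C., and Yu, B. (2013). On robust regression with high-dimensional predictors. \emph{Proc. Natl. Acad. Sci. USA}, 110:14557--14562.
\bibitem[Galvao et~al.(2020)]{GGV} Galvao, A.~F., Gu, J., and Volgushev, S. (2020). On the unbiased asymptotic normality of quantile regression with fixed effects. \emph{J. Econometrics}, 218:178--215.
\bibitem[He et~al.(2023)]{HPTZ} He, X., Pan, X., Tan, K.~M., and Zhou, W.-X. (2023). Smoothed quantile regression with large-scale inference. \emph{J. Econometrics}, 232:367--388.
\bibitem[He and Shao(2000)]{HS} He, X. and Shao, Q.-M. (2000). On parameters of increasing dimensions. \emph{J. Multivariate Anal.}, 73:120--135.
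\bibitem[Huber(1973)]{Huber} Huber, P.~J. (1973). Robust regression: asymptotics, conjectures and Monte Carlo. \emph{Ann. Statist.}, 1:799--821.
\bibitem[Koenker and Bassett(1978)]{KB} Koenker, R. and Bassett, G. (1978). Regression quantiles. \emph{Econometrica}, 46:33--50.
\bibitem[Lei et~al.(2018)]{LBE} Lei, L., Bickel, P.~J., and El~Karoui, N. (2018). Asymptotics for high dimensional regression M-estimates: fixed design results. \emph{Probab. Theory Related Fields}, 172:983--1079.
\bibitem[Maanan et~al.(2026)]{MDEO} Maanan, S., Dermoune, A., El~Ghini, A., and Ounaissi, D. (2026). Robust interpolated quantile estimators: asymptotic theory and efficiency. arXiv:2607.26714.
\bibitem[Mammen(1989)]{Mammen} Mammen, E. (1989). Asymptotics with increasing dimension for robust regression with applications to the bootstrap. \emph{Ann. Statist.}, 17:382--400.
\bibitem[Micciancio and Regev(2007)]{MR} Micciancio, D. and Regev, O. (2007). Worst-case to average-case reductions based on Gaussian measures. \emph{SIAM J. Comput.}, 37:267--302.
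\bibitem[Portnoy(1985)]{Portnoy} Portnoy, S. (1985). Asymptotic behavior of M estimators of $p$ regression parameters when $p^2/n$ is large; II. Normal approximation. \emph{Ann. Statist.}, 13:1403--1417.
\bibitem[Schulz et~al.(1988)]{SVBO} Schulz, U., Villain, J., Br\'ezin, E., and Orland, H. (1988). Thermal fluctuations in some random field models. \emph{J. Stat. Phys.}, 51:1--27.
\bibitem[Tropp(2012)]{Tropp} Tropp, J.~A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12:389--434.
\bibitem[Welsh(1989)]{Welsh} Welsh, A.~H. (1989). On M-processes and M-estimation. \emph{Ann. Statist.}, 17:337--361.
\end{thebibliography}

\appendix
\section{Proof of Theorem \ref{thm:main}}\label{app}

We hide a small part of the randomness and average over it. The hidden part contributes little variance, and the averaged estimator responds almost linearly to everything else. We prove this for a modified criterion, and then show that the modification has no effect.

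Choose $\omega=\omega_n\to0$ with $\omega^2\ge(h^{-1}+K)\sqrt\kappa\log n$, and in case (ii) also with $\omega^2\ge\kappa\sqrt p/h$. Put $\delta=\omega h$ and $\varsigma=\omega/\sqrt{\log n}$. Then
\begin{equation}\label{eq:scale}
(1+hK)\sqrt\kappa\,\log n\le\omega\delta .
\end{equation}
Throughout, $n$ is large. Since $\kappa\ge1/n$, the numbers $1/h$, $1/\delta$ and $K$ are at most $\sqrt n$. Constants $C$ depend only on $f,\tau,k$. A sequence is \emph{negligible}, written $\nu$, if it is $O(n^{-r})$ for every $r$. All bounds are uniform in the indices and parameters introduced below.

Write $\Sigma(w)=\sum_iw_ix_ix_i^\top$, and $\Sigma_J=\Sigma(\one_J)$ for a set $J$. For i.i.d.\ weights $w_i\in[0,W]$ with mean $\bar w$, and $0<r<1$, the matrix Chernoff inequality \citep{Tropp} states that
\begin{equation}\label{eq:chernoff}
\Pp\bigl(\|\Sigma(w)-\bar wI\|>r\bar w\bigr)\le2p\exp\{-r^2\bar w/(3W\kappa)\}.
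\end{equation}
We also use the Gaussian Poincar\'e inequality and the Efron--Stein inequality
\[
\Var U\le\sum_i\E\Var_iU=\sum_i\E(U-U^{(i)})_+^2
\]
\citep[Chapter~3]{BLM}. Here $U$ is a function of independent arguments, $\Var_i$ is the variance in the $i$th one, and $U^{(i)}$ is obtained by resampling it. The tail recursions in Steps 4 and 6 follow the method of Section 3.6 of that book.

\paragraph{Step 1: A modified criterion.}

If $k=\infty$, condition each error on $|\varepsilon_i|\le K$. This changes the law of the sample by $o(1)$ in total variation, and multiplies the density on bounded sets by $1+o(1/n)$. By Cauchy--Schwarz, $\E\psi(e_i)=o(n^{-1/2})$ afterwards. Let $f_e$ denote the density of $e_i$.

Put $a=\min(k,1)/4$. Let $V_i$ be uniform on $[a,2a]$, let $s_i$ be a symmetric sign, and let $\xi_i$ be standard normal conditioned on $\varsigma|\xi_i|\le a/2$, all independent. Since $f_e$ is bounded below on $[-1,1]$, we can generate $e_i$ as a mixture of four types:
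\begin{itemize}
\item[$N$:] with probability $\pi_N=\Pp(|e_i|\le\delta)\asymp\delta$, draw $e_i$ from $f_e$ restricted to $[-\delta,\delta]$;
\item[$S$:] with probability $\delta$, put $e_i=s_iV_i$;
\item[$J$:] with a small fixed probability $\pi_J>0$, put $e_i=s_iV_i+\varsigma\xi_i$;
\item[$O$:] otherwise, draw $e_i$ from the remaining density, so that $|e_i|>\delta$.
\end{itemize}
The same letters denote the corresponding index sets. We now drop the conditioning on $\xi_i$, which changes the law negligibly.

Let $[u]$ be the projection of $u$ on $[-\delta,\delta]$. Define nonincreasing modified scores
\[
z_i(u)=\begin{cases}
\tau+\lfloor(e_i-u)/(2\delta)\rfloor+h(e_i-u),&i\in N,\\
\psi_\tau(s_i)+h(e_i-u),&i\in S\cup J,\\
\psi_\tau(e_i)+h\psi_H(e_i-[u])-h\one_{\{|e_i|<k\}}(u-[u]),&i\in O.
\end{cases}
\]
Thus the jump is repeated periodically for $i\in N$ and removed otherwise. Outside an event of negligible probability,
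\begin{equation}\label{eq:agree}
z_i(u)=\psi(e_i-u)\qquad\text{for all $i$ and all }|u|<\delta .
\end{equation}

For $\lambda\in[0,n^3]$ and $g\in\R^p$, let $\theta(g)$ minimize
\[
-\sum_i\int_0^{x_i^\top\theta}z_i(u)\,du+\frac\lambda2|\theta|^2-g^\top\theta .
\]
The ridge parameter $\lambda$ is needed only in Step 6. On $\Omega_0=\{\Sigma_J\succeq\pi_JI/4\}$ the criterion is strongly convex with modulus $(h+\lambda)/C$. Off $\Omega_0$ we set $\theta\equiv0$. On $\Omega_0$ the minimizer is characterized by
\begin{equation}\label{eq:foc}
g-\lambda\theta+\sum_ix_i\hat z_i=0,\qquad\hat z_i\in z_i(x_i^\top\theta).
\end{equation}
The map $\theta(\cdot)$ is the gradient of a convex function and is Lipschitz. With $\zeta_i=z_i(0)$,
\begin{equation}\label{eq:crude}
0\preceq\nabla\theta\preceq\frac{C}{h+\lambda}I\quad\text{a.e.},\qquad|\theta(g)|\le\frac{C(|g|+|\zeta|)}{h+\lambda}.
\end{equation}

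The \emph{hidden} variables are $e_i$ for $i\in N$, $s_i$ for $i\in S$, and $\xi_i$ for $i\in J$. Let $\eta_i$ record the type of observation $i$ and the other variables that define $e_i$. Let $\E_\eta$ be expectation given $\eta=(\eta_i)$, and put $\bar\theta=\E_\eta\theta$ and $\bar\zeta_i=\E_\eta\zeta_i$. Then $\bar\zeta_i$ depends only on $\eta_i$, and $|\bar\zeta_i|\le C(1+hK)$. For $|g|\le Cn$, \eqref{eq:crude} bounds the conditional moments of $\theta$ and $\hat z_i$ by powers of $n$. Events of negligible probability can therefore be dropped from their expectations.

For $i\notin N$, every difference quotient of $-z_i/h$ lies in $[0,1]$. It equals $1$ on $S\cup J$, and it equals $\one_{\{|e_i|<k\}}$ on $O$ unless $|e_i|$ is within $\delta$ of $k$. Call a weight vector $w$ \emph{admissible} if it obeys these constraints and vanishes on $N$. Let $\Omega$ be the set of $\eta$ for which
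\begin{gather*}
\Sigma_J\succeq\tfrac12\pi_JI,\qquad\tfrac12\delta I\preceq\Sigma_S\preceq2\delta I,\qquad\|\Sigma_N/\pi_N-I\|\le\omega,\qquad\Sigma(1+\bar\zeta^2)\preceq CI,\\
\|\Sigma(w)-\Pp(|e_1|<k)I\|\le C\omega\quad\text{for all admissible }w .
\end{gather*}
For the last line it suffices to check the smallest and largest admissible $w$. By \eqref{eq:scale}, each exponent in \eqref{eq:chernoff} is at least $(\log n)^2/C$. Hence $\Pp(\Omega^c)=\nu$. In Steps 2--5 we fix $\eta\in\Omega$.

\paragraph{Step 2: Shifts and replacements.}

The hidden signs and Gaussians enter $\theta(g)$ only through $g+D$, where
\[
D=\sum_{j\in S}s_j(\tfrac12+hV_j)x_j+h\varsigma\sum_{j\in J}\xi_jx_j .
\]
Since $D$ has a density, statements valid for almost every $g$ hold almost surely at each $g$. Apply Proposition~\ref{prop:smooth} with $d^2=\delta/8$, $\sigma^2=h^2\varsigma^2\pi_J/2$ and $L=\log n$. By \eqref{eq:scale}, $\sigma^2/\kappa\ge(\log n)/(C\omega^2)$, so the remainder is negligible. Let $\phi(g)$ be a function of $g+D$ and $(e_i)_{i\in N}$, bounded by a fixed power of $n$. For $|t|\le C(1+hK)$, \eqref{eq:scale} gives $L|tx_i|/d\le C\omega\sqrt\delta$, and hence
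\begin{equation}\label{eq:shift}
|\E_\eta\phi(g+tx_i)-\E_\eta\phi(g)|\le C\omega\sqrt h\;\E_\eta|\phi(g)|+\nu .
\end{equation}

Next, replace observation $i$ by another one with score $z_i^*$, and call the new solution $\theta^*$. The new sample lies in $\Omega_0$, since $\kappa\to0$. By \eqref{eq:foc},
\begin{equation}\label{eq:repl}
\theta^*(g)=\theta(g+tx_i)\quad\text{for some }t\in z_i^*(u)-z_i(u),\quad u=x_i^\top\theta^*(g).
\end{equation}
The same holds with the two samples exchanged.

Fix a unit vector $c$ and a $C^1$ function $\chi$ with $0\le\chi'\le1$. With gradients taken in $g$, put
\[
T=c^\top\theta,\quad U=\chi(T),\quad P=\E_\eta\chi'(T),\quad\gamma=\E_\eta\nabla U,\quad a_i=\E_\eta|x_i^\top\nabla U| .
\]
The matrix $\nabla\theta$ is symmetric, so \eqref{eq:crude} gives $|\nabla T|^2\le(C/h)\,c^\top\nabla T$. Hence $\E_\eta[\chi'(T)|\nabla T|^2]\le C|\gamma|/h$. By Cauchy--Schwarz, for weights $w_i\ge0$ determined by $\eta$,
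\begin{equation}\label{eq:energy}
\E_\eta|\nabla U|^2\le\frac{C|\gamma|}h,\qquad(\E_\eta|\nabla U|)^2\le\frac{CP|\gamma|}h,\qquad\sum_iw_ia_i^2\le\frac{CP|\gamma|}h\|\Sigma(w)\| .
\end{equation}
Changing the hidden variable of one $i\in N\cup S$ changes $z_i$ by at most $3$, uniformly in $u$. By \eqref{eq:repl} the new value $U^*$ satisfies $|U^*-U|\le\int_{-3}^3|x_i^\top\nabla U(g+tx_i)|\,dt$. So \eqref{eq:shift} gives
\begin{equation}\label{eq:one}
\E_\eta|U^*-U|\le Ca_i+\nu,\qquad\E_\eta(U^*-U)^2\le C\,\E_\eta(x_i^\top\nabla U)^2+\nu .
\end{equation}

\paragraph{Step 3: The averaged response.}

We show that, for every $g$,
\begin{equation}\label{eq:ward}
|(A+\lambda)\gamma-Pc|\le C\omega P+\nu .
\end{equation}
The argument is a conditional form of regression equivariance, analogous to the statistical tilt symmetry of disordered systems \citep{SVBO}. Fix a unit vector $v$. For all $i\in N$, replace $e_i$ by $e_i+tx_i^\top v$ in the formula for $z_i$, and let $\theta_t$ and $U_t$ be the results. We compute $\mathcal D=\frac d{dt}\E_\eta U_t|_{t=0}$ in two ways.

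First, the scores with $i\in N$ depend only on $e_i-u$. So \eqref{eq:foc} gives
\[
\theta_t(g)=tv+\theta(g-tM_tv),\qquad M_t=\lambda I+h\Sigma(w),
\]
for an admissible $w$ made of difference quotients. With $A_0=h\Pp(|e_1|<k)$, we have $\|M_t-(\lambda+A_0)I\|\le C\omega h$. The quotients $(U_t-U)/t$ are bounded, and $\theta$ is almost surely differentiable at $g$. By Fatou's lemma and \eqref{eq:energy},
\begin{equation}\label{eq:w1}
|\mathcal D-Pc^\top v+(\lambda+A_0)\gamma^\top v|\le C\omega h\,\E_\eta|\nabla U|\le C\omega\sqrt{P|\gamma|}.
\end{equation}

Second, $U$ is continuous in $(e_i)_{i\in N}$ by strong convexity. The joint density of these errors is Lipschitz on a cube and zero outside it. Hence $\mathcal D$ exists and is obtained by differentiating the shifted density. Let $\Theta_i(y)$ be the value of $\E_\eta U$ when $e_i$ is set to $y$. Then
\[
\mathcal D=\frac1{\pi_N}\sum_{i\in N}x_i^\top v\,\Bigl[f_e(\delta)\{\Theta_i(\delta)-\Theta_i(-\delta)\}-\int_{-\delta}^\delta\{\Theta_i(y)-\Theta_i(-\delta)\}f_e'(y)\,dy\Bigr].
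\]
By \eqref{eq:one}, the bracket equals $f_e(0)\{\Theta_i(\delta)-\Theta_i(-\delta)\}+O(\delta a_i+\nu)$.

Let $U^-$ be the value of $U$ when $e_i=-\delta$. Moving $e_i$ from $-\delta$ to $\delta$ adds the constant $j=1+2h\delta$ to the whole function $z_i$. This is the reason for repeating the jump periodically. Therefore
\[
\Theta_i(\delta)-\Theta_i(-\delta)=\E_\eta[U^-(g+jx_i)-U^-(g)].
\]
Apply \eqref{eq:shift} to $\phi=U^--U$. By \eqref{eq:one}, we may replace $U^-$ by $U$ in this expression, with error $O(\omega\sqrt h\,a_i+\nu)$. Then apply \eqref{eq:shift} to $\phi=x_i^\top\nabla U$ and integrate over $t\in[0,j]$. Since $|x_i^\top\gamma|\le a_i$ and $\delta\le\omega\sqrt h$, the bracket equals $f_e(0)x_i^\top\gamma+O(\omega\sqrt h\,a_i+\nu)$. By Cauchy--Schwarz and \eqref{eq:energy},
\[
\sum_{i\in N}|x_i^\top v|\,a_i\le C\pi_N\sqrt{P|\gamma|/h}.
\]
Together with $\|\Sigma_N/\pi_N-I\|\le\omega$, this yields
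\begin{equation}\label{eq:w2}
|\mathcal D-f_e(0)\gamma^\top v|\le C\omega\bigl(|\gamma|+\sqrt{P|\gamma|}\bigr)+\nu .
\end{equation}

Now $f_e(0)+A_0=A+o(1/n)$, and $v$ was arbitrary. So \eqref{eq:w1} and \eqref{eq:w2} give $|(A+\lambda)\gamma-Pc|\le C\omega(P+|\gamma|)+\nu$. This implies $|\gamma|\le CP+\nu$, and then \eqref{eq:ward}. Taking $\chi(x)=x$ and all $c$, we obtain
\begin{equation}\label{eq:jac}
\|(A+\lambda)\nabla\bar\theta(g)-I\|\le C\omega\qquad\text{for every }g .
\end{equation}

\paragraph{Step 4: Fluctuations of the hidden variables.}

Apply the Efron--Stein inequality to the hidden variables. Use \eqref{eq:one} on $N\cup S$ and the Gaussian Poincar\'e inequality on $J$. By \eqref{eq:energy} and \eqref{eq:ward},
\begin{equation}\label{eq:poin}
\Var_\eta U\le C(\delta+h^2\varsigma^2)\,\E_\eta|\nabla U|^2+\nu\le C\omega P+\nu .
\end{equation}
In particular $\Var_\eta T\le C\omega$.

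Let $y$ be at least a conditional median of $T$, and let $\chi$ rise from $0$ to $1$ on $[y,y+2]$. Then $\Var_\eta U\ge\Pp_\eta(U=0)\Pp_\eta(U=1)\ge\frac12\Pp_\eta(T\ge y+2)$. So \eqref{eq:poin} gives
\[
\Pp_\eta(T\ge y+2)\le C\omega\,\Pp_\eta(T\ge y)+\nu .
\]
Iterate this $\lfloor(\log n)/4\rfloor$ times, for $c$ and for $-c$. Since $\omega\to0$ and the median is within $1$ of the mean, $\Pp_\eta(|T-\E_\eta T|>\log n)=\nu$. By a union bound over the directions $x_i$, and by \eqref{eq:scale},
\begin{equation}\label{eq:hid}
\Pp_\eta\Bigl(\max_i|x_i^\top(\theta-\bar\theta)|>\omega\delta\Bigr)=\nu .
\end{equation}

\paragraph{Step 5: Stochastic linearization.}

Let $|g|\le Cn$, and put $Z=\max_i|x_i^\top\bar\theta|$ and $\bar T=c^\top\bar\theta$. Suppose that $\eta\in\Omega$ and $Z\le\delta/2$. Replace $\eta_i$ by any value $\eta_i^*$, with a fresh hidden variable, and mark the new quantities by a star.

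Outside an event of negligible conditional probability, we have $|x_i^\top\theta|\le2\delta/3$ by \eqref{eq:hid}, and $\varsigma|\xi_i|,\varsigma|\xi_i^*|\le\sqrt\omega$. In that case, for $|u|<\delta$,
\[
|z_i^*(u)-z_i(u)-d_i|\le Cr_i,\qquad d_i=\bar\zeta_i^*-\bar\zeta_i ,
\]
where $r_i=1$ if the old or the new type is $N$ or $S$, and $r_i=h\sqrt\omega$ otherwise. Use \eqref{eq:repl} with the samples exchanged, together with \eqref{eq:crude} and \eqref{eq:scale}. It gives
\[
\max_j|x_j^\top(\theta^*-\theta)|\le C\kappa(1+hK)/h=o(\delta).
\]
Hence $|x_i^\top\theta^*|<\delta$, and after averaging,
\begin{equation}\label{eq:Zstep}
|Z^*-Z|=o(\delta).
\end{equation}

Now \eqref{eq:repl} gives $\theta^*(g)=\theta(g+tx_i)$ with $|t-d_i|\le Cr_i$. Thus
\[
\Bigl|T^*-T-\int_0^{d_i}x_i^\top\nabla T(g+tx_i)\,dt\Bigr|\le\int_{|t-d_i|\le Cr_i}|x_i^\top\nabla T(g+tx_i)|\,dt .
\]
Take $\chi(x)=x$ and average over the hidden variables. By \eqref{eq:shift},
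\[
|\bar T^*-\bar T-d_i\,x_i^\top\gamma|\le C(r_i+\omega\sqrt h\,|d_i|)\,a_i+\nu .
\]
Let $\E^*$ average over an independent copy $\eta_i^*$. Then $\E^*r_i^2\le C\omega h+\one_{\{i\in N\cup S\}}$ and $\E^*d_i^2\le C(1+\bar\zeta_i^2)$. On $\Omega$, these two families of weights give matrices $\Sigma(\cdot)$ of norms at most $C\omega h$ and $C$. By \eqref{eq:energy} and \eqref{eq:ward}, for every unit vector $c$,
\begin{equation}\label{eq:ES}
\sum_i\E^*\Bigl(\bar T^*-\bar T-\frac{d_i\,c^\top x_i}{A+\lambda}\Bigr)^2\le C\omega,\qquad\sum_i\E^*(\bar T^*-\bar T)^2\le C .
\end{equation}
In the $i$th term, the star refers to resampling $\eta_i$.

\paragraph{Step 6: Uniform consistency of the fitted values.}

Step 5 assumed $Z\le\delta/2$. We obtain this bound by decreasing $\lambda$ continuously from $n^3$ to $0$.

The map $g\mapsto\E\theta(g)$ is jointly continuous in $(g,\lambda)$. By \eqref{eq:jac}, and by monotonicity off $\Omega$, it is strongly monotone with modulus $1/\{C(1+\lambda)\}$. It therefore has a unique zero $g_\lambda$, which is continuous in $\lambda$. By \eqref{eq:crude}, $|g_\lambda|\le C(1+\lambda)|\E\theta(0)|\le Cn$. Let $Z_\lambda$ be the value of $Z$ at $(g_\lambda,\lambda)$. We claim that
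\begin{equation}\label{eq:boot}
\Pp(Z_\lambda\le\delta/8)\ge\tfrac12\quad\Longrightarrow\quad\Pp(Z_\lambda>\delta/16)=\nu .
\end{equation}

Assume the left side, and write $Z=Z_\lambda$. Let $L_0$ be a large constant and $\delta/8\le y\le\delta/4-L_0\sqrt\kappa$. Put $W=\min\{(Z-y)_+/(L_0\sqrt\kappa),1\}$. A term $(W-W^*)_+$ vanishes unless $Z>y$ and $Z^*<\delta/4$. In that case, if the resampled $\eta$ lies in $\Omega$, then \eqref{eq:Zstep} applied to it gives $Z\le\delta/2$. On $\Omega\cap\{Z\le\delta/2\}$, apply \eqref{eq:ES} in the direction $\pm x_j$ at which the maximum $Z$ is attained. It gives $\sum_i\E^*(Z-Z^*)_+^2\le C\kappa$. By Efron--Stein,
\[
\tfrac12\Pp(Z\ge y+L_0\sqrt\kappa)\le\Var W\le CL_0^{-2}\,\Pp(Z>y)+\nu .
\]
For large $L_0$, each step halves the tail probability, up to $\nu$. By \eqref{eq:scale}, there is room for $(\log n)/(C\omega)$ steps between $\delta/8$ and $\delta/4$. Hence $\Pp(Z>\delta/4)=\nu$.

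So \eqref{eq:ES} holds outside an event of negligible probability, and $\Var\bar T\le C$. The same recursion, applied to $\pm\sqrt\kappa\,\bar T$ and started at a median, gives $\Pp(\sqrt\kappa\,|\bar T-\E\bar T|>\delta/16)=\nu$. Since $\E\bar\theta=0$, a union bound over the directions $x_j$ proves \eqref{eq:boot}.

Consider the set of $\lambda\in[0,n^3]$ with $\Pp(Z_\lambda\le\delta/16)\ge3/4$. It contains $n^3$, by \eqref{eq:crude}. It is closed, because $Z_\lambda$ is continuous in $\lambda$ for each $\eta$. It is open, by this continuity and \eqref{eq:boot}. So it contains $0$, and \eqref{eq:boot} gives
\begin{equation}\label{eq:loc}
\Pp(Z_0>\delta/16)=\nu .
\end{equation}

\paragraph{Step 7: The linear expansion.}

Set $\lambda=0$. Let $g$ be deterministic, with $|g|\le Cn$ and $\Pp(Z>\delta/2)=\nu$. By \eqref{eq:loc}, the choice $g=g_0$ is allowed. The first bound in \eqref{eq:ES} and Efron--Stein show that $\bar T-A^{-1}\sum_ic^\top x_i\bar\zeta_i$ has variance at most $C\omega$. Also $\E(T-\bar T)^2\le C\omega$ by \eqref{eq:poin}, and $\E(\zeta_i-\bar\zeta_i)^2\le C\omega$. Therefore
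\begin{equation}\label{eq:L2}
\E\Bigl(c^\top\{\theta(g)-\E\theta(g)\}-\frac1A\sum_ic^\top x_i(\zeta_i-\E\zeta_i)\Bigr)^2\le C\omega .
\end{equation}
Here $\sum_ic^\top x_i\E\zeta_i=o(1)$, and $\zeta_i=\psi(e_i)$ for all $i$ outside an event of negligible probability.

By \eqref{eq:hid}, $\max_i|x_i^\top\theta(g)|<\delta$ outside such an event. By \eqref{eq:agree}, $\theta(g)$ is then a strict local minimizer of the convex function
\begin{equation}\label{eq:tilted}
\sum_i(\rho_\tau+h\rho_H)(e_i-x_i^\top\theta)-g^\top\theta ,
\end{equation}
and so it is the unique minimizer. Thus the minimizer of \eqref{eq:tilted} has the classical expansion with $b_n=\E\theta(g)$. This conclusion is unaffected by the total variation changes of Step 1.

In case (i), $\theta(0)$ changes sign with the errors. So $g_0=0$, and part (i) is proved.

\paragraph{Step 8: The centering.}

Take $g=g_0$, and let $(\hat z_i)$ be the solution of \eqref{eq:foc} of least norm. Taking expectations gives $g_0=\sum_it_ix_i$ with $t_i=-\E[\hat z_i\mid\Omega_0]$. Since $\rho_{\tau+t}(u)=\rho_\tau(u)+tu$, the criterion \eqref{eq:tilted} is, up to a constant, the one with levels $\tau+t_i$. It remains to bound $t_i$. We use a leave-one-out argument, as in \citet{EK}.

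Replace observation $i$ by an independent copy, and put $u=x_i^\top\theta$ and $u^*=x_i^\top\theta^*$. Then $u^*$ is independent of $e_i$, it has mean zero, and $\E u^{*2}\le C\ell_i$ by \eqref{eq:L2}. Outside an event of negligible probability, $|u|,|u^*|<\delta$ and
\[
\theta(g_0)=\theta^*(g_0+tx_i),\qquad|t|\le C(1+|\bar\zeta_i|+|\bar\zeta_i^*|).
\]
By \eqref{eq:crude}, $h|u-u^*|\le C|t|\ell_i$. So the Huber parts of $\hat z_i$ and $\psi(e_i-u^*)$ differ by $O(\ell_i+\nu)$ in expectation.

The check parts differ only if $e_i$ lies between $u$ and $u^*$. In that case $i\in N$, so $|t|\le t^*:=C(1+|\bar\zeta_i^*|)$. By monotonicity,
\[
|e_i-u^*|\le\Delta:=x_i^\top\{\theta^*(g_0+t^*x_i)-\theta^*(g_0-t^*x_i)\}.
\]
The pair $(u^*,\Delta)$ is independent of $e_i$, whose density is bounded, and $\E\Delta\le C\ell_i+\nu$ by \eqref{eq:jac}. So this event has probability $O(\ell_i+\nu)$.

Finally, $\Lambda(y)=\E\psi(e_i-y)$ has a Lipschitz derivative on $[-\delta,\delta]$, and $\Lambda(0)=o(n^{-1/2})$. Hence
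\[
-t_i=\E\Lambda(u^*)+O(\ell_i+\nu)=O(\ell_i)+o(n^{-1/2}),
\]
which proves part (iii).

It follows that $|g_0|\le(\sum_it_i^2)^{1/2}\le C\sqrt{\kappa p}+o(1)$. On $\Omega$, \eqref{eq:jac} gives $|\bar\theta(0)-\bar\theta(g_0)|\le C|g_0|$. In case (ii), our choice of $\omega$ gives $\sqrt\kappa\,|g_0|\le C\omega\delta$. By \eqref{eq:loc}, Step 7 then applies with $g=0$, and $|b_n|=|\E\theta(0)|\le C|g_0|+\nu$. This proves part (ii). \qed

\end{document}
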